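# Which Denoisers Make Plug-and-Play Scalable? A Complete Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play priors (PnP) reconstruct a signal by computing an equilibrium between a data-fidelity term and a denoiser. Convergence proofs usually restrict the Jacobian of the denoiser, and it has been unclear how far these restrictions can be relaxed. We settle this for every Jacobian constraint that is preserved by tiling and by tight frames, and for every curvature range of the data term. Exactly three conditions give tractability. For convex nonsmooth data terms, they are that the denoiser is firmly nonexpansive, that it is the gradient of a convex function, or that its residual is the gradient of a convex function. Under any of them, an incremental algorithm reaches any accuracy in a number of steps independent of the dimension and of the number of data blocks. If the constraint implies none of them, every algorithm needs exponentially many denoiser calls to reach even a fixed accuracy.

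## I. Introduction

PnP methods impose a prior by placing a denoiser inside a proximal algorithm [1], [2]. Sun, Wu, Xu, Wohlberg, and Kamilov [3] made PnP-ADMM incremental, so that each iteration reads one block of data. They proved convergence up to an error term for convex nonsmooth data terms and firmly nonexpansive denoisers. Their networks, however, were only trained to have a nonexpansive residual, and they left the relaxation of their assumptions open. The same question runs through the subject. Weaker constraints permit better denoisers, so one wants the weakest constraint that still supports a guarantee.

We answer this question with a necessary and sufficient condition. Fix a constraint on the Jacobian of the denoiser and an interval containing the curvature of the data term. The constraint can be a Lipschitz, averagedness, cocoercivity, monotonicity, or symmetry requirement, or any combination of these. The data term can be nonsmooth, strongly convex, or weakly convex. We prove that exactly one of the following holds.

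1. The constraint implies one of three explicit conditions. Then one incremental algorithm finds an $\varepsilon$-equilibrium in $\mathrm{poly}(1/\varepsilon)$ steps, whatever the dimension $n$ and the number of blocks. It stores a constant number of vectors.
2. Every algorithm needs $e^{\Omega(n)}$ denoiser calls at a fixed accuracy. This holds for a known quadratic data term, even if the algorithm can differentiate the denoiser.

To our knowledge, this is the first characterization of the denoiser constraints under which PnP equilibria can be computed efficiently. It shows that monotone operator theory and potential functions, the two standard routes to a convergence proof, are the only ones available for such constraints. In the setting of [3], firm nonexpansiveness cannot be relaxed at all unless the Jacobian is required to be symmetric. With symmetry, either one of its two eigenvalue bounds can be dropped, but they cannot both be loosened.

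## II. Background

Consider a data-fidelity term $g=\frac1b\sum_{i=1}^b g_i$ on $\mathbb R^n$ and a denoiser $D:\mathbb R^n\to\mathbb R^n$. We absorb the penalty parameter $\gamma$ into $g$. The fixed points of PnP-ADMM and of PnP proximal gradient are the *equilibria* [4]
$$x=D(v),\qquad x-v\in\partial g(x).$$
We measure accuracy by the residual
$$r(v):=\inf\big\{\|x-D(v)\|+\|\xi+v-D(v)\| : x\in\mathbb R^n,\ \xi\in\partial g(x)\big\}.\tag{1}$$
For convex $g$, the analysis in [3] uses $S=D-\mathrm{prox}_g(2D-I)$. The two measures are equivalent: $r/2\le\|S\|\le 2r$. The first inequality follows by taking $x=\mathrm{prox}_g(2D(v)-v)$ in (1). The second follows from $\mathrm{prox}_g(x+\xi)=x$ and nonexpansiveness.

Most guarantees belong to two families. The first bounds the expansion of the denoiser. It includes firmly nonexpansive denoisers [3], [5], Lipschitz residuals with strongly convex data [6], and pseudo-contractive denoisers [7]. The second assumes a symmetric Jacobian and uses a potential. It includes minimum mean squared error (MMSE) denoisers [8], [9] and gradient-step denoisers [10]. These results give sufficient conditions for particular iterations. They leave open whether another algorithm could succeed under weaker conditions.

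Lower bounds are known for general problems. Approximate fixed points of Lipschitz maps require exponentially many queries [11], also on Euclidean balls [12], while certain mildly expansive maps are tractable [13]. Bernasconi and Castiglioni [14] proved that smooth min-max optimization is PPAD-hard. With Celli and Hollender [15], they obtained a $2^{n^{\Omega(1)}}$ query bound at inverse-polynomial accuracy. These results do not say which restricted classes of denoisers are hard.

Our proofs use several earlier ideas. The outer loop of our algorithm is the proximally guided scheme for weakly convex–concave problems [16]. Our hard maps hide a long path, as in [11], [17], and we conceal it with random directions, as in [18]. For symmetric Jacobians we adapt the coupling gadget of [14], [15]. We need these tools with dimension-free constants, so we prove them in that form.

## III. Incremental Saddle-Point PnP

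Let $-\infty<\mu<\ell\le\infty$. We say that $g$ has *curvature in* $[\mu,\ell]$ if $g-\frac\mu2\|\cdot\|^2$ is convex and, when $\ell<\infty$, so is $\frac\ell2\|\cdot\|^2-g$. Set
$$\nu:=1-\min\{\mu,1\},\qquad \theta:=\frac1{\max\{\ell,1\}},\qquad \kappa:=1-\theta,\qquad d:=\kappa+\theta\nu>0.$$
Convex nonsmooth data terms have $(\mu,\ell)=(0,\infty)$, which gives $(\nu,\theta,\kappa)=(1,0,1)$.

The algorithm works with $z=(p,s)\in\mathbb R^{2n}$, related to $(x,v)$ by the invertible change of variables
$$x=p+\theta s,\qquad v=\nu p-\kappa s.\tag{2}$$
For $\xi\in\partial g(x)$, let $r_1=\xi-x+v$ and $r_2=x-D(v)$. Define
$$F(z):=\big\{(r_1+\nu r_2,\ \kappa r_2-\theta r_1):\xi\in\partial g(x)\big\}.\tag{3}$$
The zeros of $F$ are the equilibria. Let $F_i(z)$ be the same expression with $\xi$ replaced by a chosen subgradient of $g_i$ at $x$. Evaluating $F_i$ takes one denoiser call and one data block.

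Let $\Lambda$ be a Lipschitz constant of $D$ and put $A=1+(1+\nu^2)\Lambda$. The algorithm has three modes.

| Mode | Weight $W$ | Rounds $K$ | New anchor |
|---|---|---|---|
| 1 | $\mathrm{diag}(\tau I,\tau I)$ | $1$ | not needed |
| 2 | $\mathrm{diag}(AI,\tau I)$ | $\lceil\tau^{-2}\rceil$ | $(p,0)$ |
| 3 | $\mathrm{diag}(\tau I,AI)$ | $\lceil\tau^{-2}\rceil$ | $(0,s)$ |

**Algorithm 1: Incremental Saddle-Point PnP (ISP)**

1. Input a mode and $\tau\in(0,1)$. Set $\hat z=0$ and draw $k$ uniformly from $\{1,\dots,K\}$.
2. Perform $k$ rounds. In each round:
   - Set $z=0$.
   - Repeat $\lceil2\tau^{-4}\log(1/\tau)\rceil$ times: draw $i$ uniformly from $\{1,\dots,b\}$ and set $z\leftarrow z-\tau^3\big(F_i(z)+W(z-\hat z)\big)$.
   - Replace $\hat z$ by the new anchor formed from $z=(p,s)$.
3. Return $v=\nu p-\kappa s$ and the reconstruction $D(v)$.

## IV. Theoretical Analysis

### A. Jacobian Classes

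We first specify the constraints being classified.

**Definition 1.** A *Jacobian class* is a sequence $\mathcal J=(\mathcal J_n)_{n\ge1}$ of sets of real $n\times n$ matrices such that:

- if $J\in\mathcal J_n$ and $J'\in\mathcal J_k$, then $J\oplus J'\in\mathcal J_{n+k}$;
- if $J\in\mathcal J_n$ and $V\in\mathbb R^{n\times k}$ satisfies $V^{\mathsf T}V=I$, then $V^{\mathsf T}JV\in\mathcal J_k$.

The first rule allows denoising two tiles separately. The second allows denoising in a tight frame, $v\mapsto V^{\mathsf T}D(Vv)$. These classes are the real matrix convex sets [19], and they are closed under intersection.

Each $\mathcal J_n$ is invariant under orthogonal conjugation. It is also convex, as one sees by applying $V=(\sqrt t\,I,\sqrt{1-t}\,I)^{\mathsf T}$ to $J\oplus J'$. The set $\mathcal J_1$ is an interval that contains $\langle h,Jh\rangle$ for every $J$ in the class and every unit vector $h$. Every symmetric matrix with eigenvalues in $\mathcal J_1$ belongs to the class.

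### B. Convergence Analysis

**Assumption 1.** The function $g$ has curvature in $[\mu,\ell]$. Each $g_i$ is finite and weakly convex, and its subgradients at $x$ have norm at most $L(1+\|x\|)$.

This covers the Lipschitz convex terms of [3] as well as least squares.

**Assumption 2.** The denoiser is $\Lambda$-Lipschitz, and its Jacobian lies in $\mathcal J_n$ almost everywhere.

The constant $\Lambda$ can be arbitrarily large.

**Assumption 3.** We have $\|D(v)-j_0v\|\le R$ for all $v$. Here $j_0\ge0$ is fixed, $\nu j_0<1$, and $\mathcal J_1\cap[0,\infty)$ contains $j_0$ and at least one other point.

The main case is $j_0=0$, a denoiser with bounded range. Other values let us treat classes that exclude the zero matrix, such as that of [6].

The classification uses three conditions on the class.

- **(C1)** Every $J$ in $\mathcal J$ satisfies $\langle h-\nu Jh,\ \theta h+\kappa Jh\rangle\ge0$ for all $h$.
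- **(C2)** Every $J$ in $\mathcal J$ is symmetric and satisfies $\theta I+\kappa J\succeq0$.
- **(C3)** Every $J$ in $\mathcal J$ is symmetric and satisfies $\nu J\preceq I$.

For $(\mu,\ell)=(0,\infty)$ they read
$$\|2J-I\|\le1,\qquad J=J^{\mathsf T}\succeq0,\qquad J=J^{\mathsf T}\preceq I.$$
Condition (C1) is a circle-criterion condition, and it makes $F$ monotone. A symmetric Jacobian makes $F$ the descent–ascent field of a function of $(p,s)$. That function is concave in $s$ under (C2) and convex in $p$ under (C3).

The next two theorems together form our main result.

**Theorem 1.** *Suppose that one of (C1)–(C3) holds, and run ISP in the corresponding mode under Assumptions 1–3. There is a constant $C$, depending only on $\mu,\ell,j_0,L,\Lambda,R$, such that for $\tau\le1/C$,*
$$\mathbb E\,[r(v)^2]\le C\tau^2 .$$
*Hence accuracy $\varepsilon$ takes $O(\varepsilon^{-4}\log\frac1\varepsilon)$ steps under (C1) and $O(\varepsilon^{-6}\log\frac1\varepsilon)$ steps under (C2) or (C3), independently of $n$ and $b$.*

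In the converse, a *query* at $v$ returns $D(v)$ and all derivatives of $D$ that exist at $v$. Algorithms may be adaptive and randomized, with unlimited memory and computation.

**Theorem 2.** *Fix $\mathcal J,\mu,\ell,j_0$ as above, and suppose that none of (C1)–(C3) holds. There are positive constants $L,\Lambda,R,\varepsilon_0,c,n_0$ with the following property. For every $n\ge n_0$ there are a quadratic $g$ and a distribution of denoisers, satisfying Assumptions 1–3, such that any algorithm that knows $g$ and makes at most $e^{cn}$ queries returns a point with $r(v)\le\varepsilon_0$ with probability at most $1/4$.*

The proofs are in Appendices A and B. Each hard instance has an exact equilibrium in a ball whose radius does not depend on $n$. Searching a net of that ball succeeds with $e^{O(n)}$ queries, so the exponent in Theorem 2 has the right order.

## V. Application to Common Constraints

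Table I evaluates (C1)–(C3) for convex data terms and denoisers with bounded range. In each row, all values of $\ell$ that are not listed require exponentially many queries.

**Table I.** Tractable values of $\ell$ for $\mu=0$ and $j_0=0$.

| Denoiser | Constraint | Tractable for |
|---|---|---|
| Firmly nonexpansive | $\lVert 2J-I\rVert\le1$ | all $\ell\le\infty$ |
| Nearly firmly nonexpansive | $\lVert 2J-I\rVert\le1+\delta$, $\delta>0$ | no $\ell$ |
| Nonexpansive residual | $\lVert I-J\rVert\le1$ | no $\ell$ |
| Nonexpansive | $\lVert J\rVert\le1$ | $\ell\le2$ |
| Pseudo-contractive | $J+J^{\mathsf T}\preceq2I$ | $\ell\le1$ |
| Monotone | $J+J^{\mathsf T}\succeq0$ | no $\ell$ |
| Gradient | $J=J^{\mathsf T}$ | $\ell\le1$ |
| Monotone gradient | $J=J^{\mathsf T}\succeq0$ | all $\ell\le\infty$ |
| Nonexpansive gradient | $J=J^{\mathsf T}$, $\lVert J\rVert\le1$ | all $\ell\le\infty$ |

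The Jacobian of an MMSE denoiser for Gaussian noise is a positive multiple of a posterior covariance. Theorem 1 therefore covers the MMSE denoiser of every prior with bounded support, at every penalty parameter, with nonsmooth or weakly convex data terms.

We also obtain the exact amount of strong convexity that a Lipschitz residual requires.

**Corollary 1.** *Let $\mu\ge0$, $0<\delta\le1$, and $j_0=1-\delta$. The class $\|I-J\|\le\delta$ is tractable if and only if $\mu\ge\delta/(1+\delta)$, whatever the value of $\ell$.*

*Proof.* The class contains nonsymmetric matrices, so only (C1) can hold. The form in (C1) is concave in $x=Jh$. On the sphere $\|x-h\|=\delta\|h\|$ it is affine in $\langle x,h\rangle$. It therefore suffices to test $x=(1\pm\delta)h$, which gives $\nu(1+\delta)\le1$. ∎

Ryu et al. [6] require $\mu>\delta/(1+\delta-2\delta^2)$ for PnP-ADMM. For PnP proximal gradient they require $\mu>\delta/(1+\delta)$ and an upper bound on $\ell$. Corollary 1 shows that this upper bound is not needed for tractability, and that no algorithm can lower the threshold $\delta/(1+\delta)$.

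For underdetermined problems, the hardness does not depend on the choice of measurements.

**Corollary 2.** *Let $g(x)=\phi(Mx-y)$ with $\phi$ finite and convex, and let $k=\dim\ker M$ be sufficiently large. For denoisers with a nonexpansive residual and range in a ball of a suitable fixed radius, reaching a certain fixed accuracy takes $e^{\Omega(k)}$ queries in the worst case.*

The proof is at the end of Appendix B.1. The compressive sensing experiment of [3] has this form, with $k\approx0.3n$. The convergence observed there must therefore come from properties of the trained network other than its Lipschitz constraint.

## VI. Conclusion

For every Jacobian class and curvature range, PnP equilibria are either computable incrementally at a dimension-free rate or exponentially hard to find. Conditions (C1)–(C3) decide which case occurs.

The classification concerns the worst case over a class, for one fixed denoiser. It does not address annealed families of denoisers, or assumptions that tie the prior to the measurement operator. We have not optimized the exponents in Theorem 1 or the small constants in Theorem 2.

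## Appendix

Norms of matrices and higher derivatives are operator norms. Auxiliary symbols are local to each proof.

### A. Convergence Analysis of ISP

In this appendix, $C$ denotes constants that depend only on $\mu,\ell,j_0,L,\Lambda,R$.

The matrix conditions in (C1)–(C3) define closed convex sets. We can thus mollify $D$, integrate its Jacobian along a segment, and pass to the limit. Under (C1), this shows that increments between any two points satisfy
$$\langle\Delta v-\nu\Delta D,\ \theta\Delta v+\kappa\Delta D\rangle\ge0.\tag{4}$$
Under (C2) or (C3), it shows that $D=\nabla\psi$ and that $\theta I+\kappa D$ or $I-\nu D$, respectively, is monotone. In these two cases we normalize $g(0)=\psi(0)=0$ and define, using (2),
$$\Psi(p,s):=g(x)-\tfrac12\|x\|^2+\langle x,v\rangle-\psi(v).$$

#### 1) Proof of Theorem 1

Fix a round and condition on its anchor $\hat z$. By Lemma 2 below, $z\mapsto F(z)+W(z-\hat z)$ is $\tau$-strongly monotone. It is upper semicontinuous with nonempty compact convex values, so it is maximal and has a unique zero $z^*=(p^*,s^*)$. Put $\rho=\|W(z^*-\hat z)\|$. Lemma 1 gives
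$$r(v^*)\le C\rho,\qquad\|z^*\|\le C(1+\rho).\tag{5}$$

The mean of the step direction lies in $F(z)+W(z-\hat z)$. By Assumptions 1 and 3 and by (5), the norm of the direction is at most $C(1+\rho+\|z-z^*\|)$. The mean squared distance $e_t$ to $z^*$ after $t$ steps therefore satisfies
$$e_{t+1}\le(1-2\tau^4+C\tau^6)e_t+C\tau^6(1+\rho^2),\qquad e_0\le C(1+\rho^2).$$
For small $\tau$ the first factor is at most $1-\tau^4$. Since $r$ is $(1+2\Lambda)$-Lipschitz, the last iterate of the round satisfies
$$\mathbb E\|z-z^*\|^2\le C\tau^2(1+\rho^2),\qquad \mathbb E\,r(v)^2\le C(\rho^2+\tau^2).\tag{6}$$

*Mode 1.* Here $\rho=\tau\|z^*\|\le C\tau(1+\rho)$. Thus $\rho\le C\tau$, and (6) proves the claim.

*Mode 2.* Here $\hat z=(\hat p,0)$ and $\rho\le A\|p^*-\hat p\|+C\tau(1+\rho)$. Hence
$$\rho\le C(\|p^*-\hat p\|+\tau).\tag{7}$$
By Lemma 2, $z^*$ is the saddle point in
$$E(\hat p):=\min_p\max_s\ \Psi(p,s)+\tfrac A2\|p-\hat p\|^2-\tfrac\tau2\|s\|^2 .$$
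Lemma 3(a) gives $E\ge-C$. After exchanging the minimum and maximum, Lemma 3(b) gives $E(0)\le C$.

Let $\hat p_+$ be the next anchor. Using $p^*$ as a trial point in $E(\hat p_+)$ gives
$$E(\hat p_+)\le E(\hat p)-\tfrac A2\|p^*-\hat p\|^2+\tfrac A2\|p^*-\hat p_+\|^2 .$$
For small $\tau$, (6) and (7) turn this into
$$\mathbb E\,E(\hat p_+)\le E(\hat p)-\tfrac A4\|p^*-\hat p\|^2+C\tau^2 .$$
Summing over $K$ rounds shows that the average of $\mathbb E\|p^*-\hat p\|^2$ is at most $C/K+C\tau^2\le C\tau^2$. The returned round is uniform, so (6) and (7) prove the claim.

*Mode 3.* Apply the same argument to $-\Psi$ with the roles of $p$ and $s$ exchanged. ∎

#### 2) Lemmas for Theorem 1

**Lemma 1.** *If $f\in F(z)$, then $r(v)\le C\|f\|$ and $\|z\|\le C(1+\|f\|)$.*

*Proof.* Since $d>0$, (3) gives $\|r_1\|+\|r_2\|\le C\|f\|$. The first claim follows from $r(v)\le\|r_2\|+\|r_1+r_2\|$. Next,
$$j_0r_1+r_2=j_0\xi+(1-j_0)x-(D(v)-j_0v).$$
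Take the inner product with $x$ and use $\langle\xi,x\rangle\ge(1-\nu)\|x\|^2-L\|x\|$. This gives
$$(1-\nu j_0)\|x\|\le\|j_0r_1+r_2\|+j_0L+R.$$
Finally, $v=r_1-\xi+x$, and (2) is invertible. ∎

**Lemma 2.** *Under (C1), $F$ is monotone. Under (C2) or (C3), $F=(\partial_p\Psi,-\nabla_s\Psi)$, and $\Psi$ is $(A-1)$-weakly convex in $p$ and $(A-1)$-weakly concave in $s$. Moreover, $\Psi$ is concave in $s$ under (C2) and convex in $p$ under (C3).*

*Proof.* For the first claim, let every vector denote an increment between two points of the graph of $F$. Set
$$\alpha_1=\xi-(1-\nu)x,\quad\alpha_2=x-\theta\xi,\quad\beta_1=v-\nu D,\quad\beta_2=\theta v+\kappa D.$$
We have $\langle\beta_1,\beta_2\rangle\ge0$ by (4). We also have $\langle\alpha_1,\alpha_2\rangle\ge0$. For $\theta=0$ this is monotonicity of the subdifferential of $g-\frac{1-\nu}2\|\cdot\|^2$, and for $\theta>0$ it is cocoercivity of its gradient.

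The increment of $F$ is $f=(\alpha_1+\beta_1,\alpha_2-\beta_2)$, and
$$dx=\theta\alpha_1+\alpha_2,\quad dv=\kappa\beta_1+\nu\beta_2,\quad dp=\kappa x+\theta v,\quad ds=\nu x-v,$$
where $d$ is the scalar of Section III. Substitution yields
$$d^2\langle f,z\rangle=\kappa\theta\|\alpha_1+\beta_1\|^2+\nu\|\alpha_2-\beta_2\|^2+d\langle\alpha_1,\alpha_2\rangle+d\langle\beta_1,\beta_2\rangle\ge0.$$

The formula for $F$ follows by differentiation, since either $g$ is differentiable or $\theta=0$.

As a function of $p$, $\Psi$ is a convex function plus $\frac\nu2\|p\|^2-\psi(\nu p-\kappa s)$. The latter is $\nu^2\Lambda$-weakly convex. Its gradient is $v-\nu D(v)$ up to a constant, so it is convex under (C3).

As a function of $s$, $\Psi$ is a concave function plus $-\frac{\theta\kappa}2\|s\|^2-\psi(\nu p-\kappa s)$. The latter is $\kappa^2\Lambda$-weakly concave. Its gradient is $\theta v+\kappa D(v)$ up to a constant. Since $v=\nu p-\kappa s$, it is concave under (C2). ∎

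**Lemma 3.** *Assume (C2) or (C3).*

*(a) For each $p$ there is $s$ with $\|s\|\le C$ and $\Psi(p,s)\ge-C$.*

*(b) For each $s$ there is $p$ with $\|p\|\le C$ and $\Psi(p,s)\le C$.*

*Proof.* We have $|\psi(v)-\frac{j_0}2\|v\|^2|\le R\|v\|$ and $g(x)\ge\frac{1-\nu}2\|x\|^2-L\|x\|$. If $\theta>0$, we also have $g(x)\le\frac1{2\theta}\|x\|^2+L\|x\|$. Write $\mathrm{sgn}\,p=p/\|p\|$, with $\mathrm{sgn}\,0=0$.

(a) If $\nu>0$, then $\Psi(p,0)\ge\frac{\nu(1-\nu j_0)}2\|p\|^2-C\|p\|\ge-C$. If $\nu=0$, take $s=-(L/\kappa)\,\mathrm{sgn}\,p$. Then $v=L\,\mathrm{sgn}\,p$, and $\Psi\ge-L\|x\|+\langle x,v\rangle-C\ge-C$.

(b) If $\theta\kappa>0$, then $\Psi(0,s)\le-\frac{\theta\kappa}2\|s\|^2+C\|s\|\le C$. If $\theta=0$, take $p=R\,\mathrm{sgn}\,s$, which gives $\Psi\le C-R\|s\|+R\|v\|\le C$. If $\kappa=0$, take $p=-(L/\nu)\,\mathrm{sgn}\,s$, which gives $\Psi\le L\|x\|+\langle x,v\rangle+C\le C$. ∎

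### B. Analysis of the Remaining Classes

#### 1) Proof of Theorem 2

We use Lemmas 4–6 of the next subsection. The data term is $g(x)=\frac12\langle x,Qx\rangle$, where $Q$ is symmetric with eigenvalues in $[\mu,\ell]$. Put $\Gamma=I-Q$. By (1),
$$\|v-\Gamma D(v)\|\le\max\{1,\|Q\|\}\,r(v),$$
so it suffices to show that making the left side small is hard. Since $\Gamma\preceq\nu I$,
$$I-j\Gamma\succeq(1-\nu j)I\qquad\text{for }j\ge0.\tag{8}$$
Brouwer's theorem, applied to the bounded map $(I-j_0\Gamma)^{-1}\Gamma(D-j_0I)$, gives an equilibrium of bounded norm.

We record two ways in which scalars can violate the conditions.

- **(S1)** Some $j\in\mathcal J_1$ has $\nu j>1$. Then, for $q=\mu$, the number $1/(1-q)=1/\nu$ exceeds $j_0$ and is interior to $\mathcal J_1$.
- **(S2)** Some $j\in\mathcal J_1$ has $\theta+\kappa j<0$. Then $\ell>1$. Take $q=\ell$, or a large finite $q$ if $\ell=\infty$. The number $1/(1-q)$ lies in $(j,0)$ and is interior to $\mathcal J_1$.

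**Case 1: every matrix in $\mathcal J$ is symmetric.** Since (C3) and (C2) fail, both (S1) and (S2) hold. Denote the two interior points by $\alpha>j_0$ and $-\beta<0$. Split $v=(v_1,v_2)$ as in Lemma 6, and take $\Gamma=\mathrm{diag}(\alpha^{-1}I,-\beta^{-1}I)$. Let $\varphi$, $f$, and $C_1$ be as in that lemma, and let $\Pi$ project onto the ball of radius $C_1+1$. For $0<\delta<\min\{\alpha-j_0,\beta\}$, define
$$D(v)=j_0v+\big((\alpha-\delta-j_0)\Pi v_1,\ -(\beta-\delta+j_0)\Pi v_2\big)-\delta\nabla\varphi(v).$$
Its Jacobian is symmetric, with eigenvalues in $[-\beta-\delta C_1,\alpha+\delta C_1]$. Fix $\delta$ so small that this interval lies in $\mathcal J_1$. Then Assumptions 2 and 3 hold with constants independent of the dimension.

The two blocks of $v-\Gamma D(v)$, multiplied by $\alpha$ and $\beta$ respectively, are
$$\delta(v_1+\nabla_1\varphi)+(\alpha-\delta-j_0)(v_1-\Pi v_1),$$
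$$\delta(v_2-\nabla_2\varphi)+(\beta-\delta+j_0)(v_2-\Pi v_2).$$
Block $i$ has norm at least $\delta(\|v_i\|-C_1)$. If both blocks are small enough, then $\Pi v_i=v_i$, and they equal $\delta\nabla_1f$ and $-\delta\nabla_2f$. Lemma 6 then produces 13 points, one of which is a solution in the sense of Lemma 5.

**Case 2: $\mathcal J$ contains a nonsymmetric matrix.** Call $J\in\mathcal J_2$ *inner* if there is $\rho>0$ such that $J\otimes I_m+E\in\mathcal J_{2m}$ for all $m$ and all $\|E\|\le\rho$. By Lemma 4, $jI$ is inner whenever $j$ is interior to $\mathcal J_1$. By convexity, any convex combination in $\mathcal J_2$ that gives positive weight to an inner matrix is inner. A single $\rho$ serves the whole segment between two inner matrices.

By Assumption 3, we can fix an interior point $j_1>0$ of $\mathcal J_1$ with $\nu j_1<1$.

*Step 1: a singular linearization.* We find an inner $J_*$ and an admissible $2\times2$ matrix $Q$ such that $\Gamma$ is invertible and $I-\Gamma J_*$ is singular. If (S1) or (S2) holds, take $Q=qI$ and $J_*=I/(1-q)$.

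Suppose that neither holds. Since (C1) fails, some $J$ and some unit vector $h$ make its form negative. Then $Jh$ is not parallel to $h$. Compress $J$ to $\mathrm{span}\{h,Jh\}$ and move it slightly toward $j_1I$. This gives an inner $J_*$ for which the form is still negative. Put
$$x=J_*h,\qquad u=\nu x-h,\qquad w=\theta h+\kappa x,$$
so that $\langle u,w\rangle>0$.

The number $\langle h,x\rangle$ is interior to $\mathcal J_1$, so $\langle u,h\rangle<0<\langle w,h\rangle$. This excludes $\nu=0$, where $u=-h$, and $\kappa=0$, where $w=h$. Hence $\nu=1-\mu$, $\theta=1/\ell$, and $d=1-\theta\mu$.

From $\theta u+w=d\,x$ we get $d\langle u,x\rangle>\theta\|u\|^2$. As in converse small-gain arguments, use a rank-one perturbation:
$$Q=\mu I+\frac{uu^{\mathsf T}}{\langle u,x\rangle}.$$
Its eigenvalues lie in $[\mu,\ell)$. The eigenvalues of $\Gamma$ are $\nu$ and $\langle u,h\rangle/\langle u,x\rangle$, and both are nonzero. Finally, $\Gamma J_*h=\nu x-u=h$.

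*Step 2: normal form.* By (8), $P=I-j_1\Gamma$ is invertible. Replace $J_*$ by the first matrix $J$ on the segment from $j_1I$ to $J_*$ at which $I-\Gamma J$ is singular. With $N=P^{-1}\Gamma(J_*-j_1I)$,
$$I-\Gamma\big(j_1I+t(J_*-j_1I)\big)=P(I-tN).$$
So $1$ is an eigenvalue of $N$, and the other eigenvalue is real and at most $1$. After an orthogonal change of basis, $N$ is upper triangular with $N_{11}=1$ and $N_{22}\le1$. From now on, $2\times2$ matrices act blockwise on $v=(v_1,v_2)\in\mathbb R^m\times\mathbb R^m$.

*Step 3: the denoiser.* Let $T$ be the map of Lemma 5, and let $\delta\in(0,1)$. Let $t(v)$ be $1-\delta\log(\|v\|/3)$ clipped to $[0,1]$. Let $\Pi$ project onto the ball of radius $R_1=3e^{1/\delta}$, outside which $t$ vanishes. Define
$$U(v)=t(v)\big[(N-\delta I)v+\delta\,(T(v_1),0)\big],$$
$$D(v)=j_0v+(j_1-j_0)\Pi v+\Gamma^{-1}PU(v).$$
We have $\|v\|\,\|\nabla t(v)\|\le\delta$. Inside the ball, the Jacobian of $D$ is therefore $j_1I+t(v)(J_*-j_1I)+O(\delta)$, uniformly in $m$. Fix $\delta$ so small that this lies in $\mathcal J_{2m}$. Outside the ball, the Jacobian is symmetric with eigenvalues between $j_0$ and $j_1$. Thus Assumptions 2 and 3 hold with constants independent of $m$.

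*Step 4: decoding.* Suppose that $\|v-\Gamma D(v)\|\le\varepsilon$ for a small enough constant $\varepsilon$. Outside the ball, $D(v)=jv$ for some $j$ between $j_0$ and $j_1$, which (8) rules out. Inside it, $v-\Gamma D(v)=P(v-U(v))$, so $\|v-U(v)\|=O(\varepsilon)$.

The second block of $v-U(v)$ is $(1-t(N_{22}-\delta))v_2$, and its coefficient is at least $\delta$. Hence $\|v_2\|=O(\varepsilon)$, and the first block gives
$$\|(1-t(1-\delta))v_1-t\delta\,T(v_1)\|=O(\varepsilon).$$
If $\|v_1\|\ge2$, then $T(v_1)=0$ and the left side is at least $2\delta$, which is impossible. So $\|v\|\le3$, $t=1$, and $\|v_1-T(v_1)\|=O(\varepsilon)$. Thus $v_1$ is a solution in the sense of Lemma 5.

**Counting queries.** Take the largest even $m$ for which the construction fits in $\mathbb R^n$. On the leftover coordinates, use the denoiser $j_0I$ and the matrix $Q=\mu I$. In both cases, a query to $D$ can be simulated by at most 13 evaluations in Lemma 5, and the output yields at most 13 further points. Since $m\ge n/25-3$, that lemma proves the theorem. ∎

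*Proof of Corollary 2.* Take $\mu=j_0=0$. The class $\|I-J\|\le1$ falls under Case 2 with (S1), where $Q=0$. Use that denoiser on $\ker M$ and the zero denoiser on its orthogonal complement. Every subgradient of $g$ is orthogonal to $\ker M$. So $r(v)$ is at least the norm of the $\ker M$ component of $v-D(v)$, and Step 4 applies. ∎

#### 2) Lemmas for Theorem 2

**Lemma 4.** *Suppose that $\mathcal J$ contains a nonsymmetric matrix and that $j$ is interior to $\mathcal J_1$. Then there is $\rho>0$ such that $jI+E\in\mathcal J_n$ for all $n$ and all $\|E\|\le\rho$.*

*Proof.* Compression gives a matrix $B+k\Omega\in\mathcal J_2$, where $B$ is symmetric, $k\ne0$, and $\Omega$ is the rotation by $\pi/2$. For small $t>0$, the symmetric matrix $(jI-tB)/(1-t)$ lies in $\mathcal J_2$. By convexity, so does $jI+tk\Omega$. Conjugation by a reflection and convexity then give $jI+k'\Omega\in\mathcal J_2$ for all $|k'|\le t|k|$.

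Every skew-symmetric matrix is orthogonally conjugate to a direct sum of multiples of $\Omega$ and zeros. Hence $jI+E\in\mathcal J_n$ for all skew-symmetric $E$ with $\|E\|\le t|k|$. For general small $E$, average $jI+(E+E^{\mathsf T})$ and $jI+(E-E^{\mathsf T})$. ∎

**Lemma 5.** *There are absolute constants $c_0\in(0,1)$ and $C_0\ge1$ such that the following holds for all large even $m$. There are random smooth functions $a_1,a_2,a_3,b_1,b_2,b_3$ on $\mathbb R^m$, supported in $\{\|x\|<2\}$, whose derivatives of orders $0$ to $3$ are bounded by $C_0$. Put*
$$T=\sum_{j=1}^3a_j\nabla b_j,$$
*and call $x$ a solution if $\|x-T(x)\|\le c_0$. Suppose that an algorithm evaluates the six functions and all their derivatives at $N=\lfloor e^{m/1000}\rfloor$ adaptively chosen points. Then the probability that one of these points is a solution is at most $1/4$.*

*Proof.* We create fixed points of opposite index at each vertex of a long path, and cancel them along the edges.

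*Planar templates.* Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. For a unit vector $u$, let $B_u(x)=\beta(\|x-u\|^2)u$. On $\mathbb R^2$, define
$$F^0(z)=z-B_{e_2}(z),\qquad F^1(z)=z-B_{e_1}(z)-B_{e_2}(z).$$
The zeros of $F^0$ are $0$, $e_2$, and $Ze_2$, for a compact set $Z\subset(1/2,3/4)$. The field $F^1$ has the additional zeros $e_1$ and $Ze_1$. The zeros $0,e_1,e_2$ have index $+1$. On the circle $\|z-e_2\|=1/2$ both fields equal $z$, so their winding number there is zero. Hence $Ze_2$ has total index $-1$.

Let
$$\Delta^0=\mathrm{conv}\{0,\tfrac34e_2\},\qquad\Delta^1=\mathrm{conv}\{e_1,\tfrac12e_2,\tfrac34e_2\}.$$
Then $z_2\le3/4$ on both sets, and $z_1+2z_2\ge1$ on $\Delta^1$. Put $\varrho=1/120$, and let $\Omega^k$ be the open $\varrho$-neighborhood of $\Delta^k$.

The zeros of $F^k$ in the closure of $\Omega^k$ lie in $\Delta^k$ and have total index zero. Viewed as a complex function, $F^k$ therefore has a smooth logarithm on the annulus $\Omega^k\setminus\Delta^k$. Multiply this logarithm by a cutoff that is $0$ near $\Delta^k$ and $1$ near $\partial\Omega^k$, and exponentiate. We obtain a smooth field $Y^k$, compactly supported in $\Omega^k$, such that $F^k-Y^k$ has no zero in $\Omega^k$. The only zero of $F^0-Y^0$ is $e_2$. The zeros of $F^1-Y^1$ are $0$, $Ze_1$, and $e_2$.

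*The path.* Draw independent uniform unit vectors $u_0,\dots,u_N$. Use the first $m/2$ coordinates for even indices and the last $m/2$ for odd indices. For a fixed unit vector $e$, the spherical cap bound gives
$$\Pr(\langle u_i,e\rangle\ge t)\le e^{-mt^2/4}.\tag{9}$$
Let $\mathcal E$ be the event that $|\langle u_i,u_j\rangle|\le1/10$ for all $i\ne j$. It fails with probability at most $(N+1)^2e^{-m/400}=o(1)$. The distribution in the lemma is conditioned on $\mathcal E$.

For $0\le i<N$, the matrix $U_i=[u_i\ u_{i+1}]$ is an isometry from $\mathbb R^2$. Index $i$ uses template $k=\min\{i,1\}$, whose objects we denote by $F_i,Y_i,\Delta_i,\Omega_i$. Put $K_i=U_i\Delta_i$, and let $O_i$ be the open $3\varrho$-neighborhood of $K_i$.

On $\mathcal E$, any four of the $u_i$ have Gram matrix at least $I/4$. So distances are at least half the distances between coefficient vectors. Points of $K_i$ and $K_{i+1}$ have coefficients $(z_1,z_2,0)$ and $(0,z_1',z_2')$, with $(z_1'-z_2)+2z_2'\ge1/4$. These are at least $1/(4\sqrt5)$ apart. For nonadjacent indices, the coefficient distance is at least $1/\sqrt5$. Thus the $K_i$ are at least $1/18$ apart, and the $O_i$ are disjoint.

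If $j\notin\{i,i+1\}$, then $u_j$ is at distance at least $\sqrt{0.98}$ from the range of $U_i$. So $O_i$ misses the support of $B_{u_j}$. The balls of radius $0.6$ around the $u_j$ are also disjoint.

Let $d_i(x)=\|x\|^2-\|U_i^{\mathsf T}x\|^2$. Fix a smooth $\chi$ with $\chi(0)=1$ that vanishes on $[\varrho^2,\infty)$. Define
$$W_i(x)=\chi(d_i(x))\,U_iY_i(U_i^{\mathsf T}x),\qquad T=\sum_{i=1}^NB_{u_i}+\sum_{i=0}^{N-1}W_i .$$

*Decomposition.* Choose smooth cutoffs as follows:

- $\tilde\beta$ equals $1$ below $0.3$ and $0$ above $0.36$;
- $\tilde\chi$ equals $1$ below $2\varrho^2$ and $0$ above $4\varrho^2$;
- for each template, $\omega_i$ equals $1$ on $\Omega_i$ and is supported within $2\varrho$ of $\Delta_i$.

Set
$$a_1=\sum_{i=1}^N\beta(\|x-u_i\|^2),\qquad b_1=\sum_{i=1}^N\tilde\beta(\|x-u_i\|^2)\langle u_i,x\rangle,$$
$$(a_2,a_3)=\sum_{i=0}^{N-1}\chi(d_i)\,Y_i(U_i^{\mathsf T}x),\qquad(b_2,b_3)=\sum_{i=0}^{N-1}\tilde\chi(d_i)\,\omega_i(U_i^{\mathsf T}x)\,U_i^{\mathsf T}x .$$
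Within each sum the supports are disjoint, and the cutoffs in $b_j$ equal $1$ near the corresponding support in $a_j$. Hence $T=\sum_ja_j\nabla b_j$. Each summand is supported in $\{\|x\|\le1.6\}$. It is one of finitely many fixed smooth functions of $\|x\|^2$ and of at most two inner products with unit vectors. This gives the absolute bound $C_0$.

*All solutions are near $u_N$.* Let $T_i=B_{u_i}+B_{u_{i+1}}+W_i$, with the first term omitted when $i=0$. Let $x$ be a solution. If $x$ lies in some $O_i$, choose that $i$. Otherwise all the $W_i$ vanish at $x$ and at most one bump is nonzero, and we choose $i$ so that $T_i$ contains that bump. In both cases $T(x)=T_i(x)$.

Since $T_i(x)$ lies in the range of $U_i$, the point $z=U_i^{\mathsf T}x$ satisfies $\|x-U_iz\|\le c_0$. The map $T_i$ has an absolute Lipschitz constant, so
$$\|(F_i-Y_i)(z)\|=\|U_iz-T_i(U_iz)\|=O(c_0).$$
The two planar fields are fixed and equal the identity outside a compact set. For a small enough absolute $c_0\le\varrho$, the point $z$ is therefore within $\varrho$ of a zero.

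Thus $x$ is within $2\varrho$ of $u_{i+1}$, or else $i\ge1$ and $x$ is within $2\varrho$ of $0$ or of $Zu_i$. Now $0\in K_0$ and $Zu_i\subset K_{i-1}$. Also $u_{i+1}\in K_{i+1}$ unless $i+1=N$. By the choice of $i$, the point $x$ lies in no $O_j$ with $j\ne i$. Hence $\|x-u_N\|\le2\varrho$.

*Queries.* A point in the support of a summand of index $i\ge1$ has norm below $2$. It also has inner product at least $1/4$ with $u_i$ or $u_{i+1}$, since $\max\{z_1,z_2\}\ge1/3$ on $\Delta^1$.

Work without conditioning on $\mathcal E$. Run the algorithm, answering its $k$th query $x_k$ using only the summands of index less than $k$. Then $x_k$ is independent of $u_k,\dots,u_N$. By (9), the probability that $\|x_k\|<2$ and $\langle x_k,u_j\rangle\ge1/4$ for some $1\le k\le j\le N$ is at most $N^2e^{-m/256}=o(1)$.

Outside this event, every omitted summand vanishes near the query at which it was omitted. The run then coincides with the true run, and no query is within $2\varrho$ of $u_N$. Conditioning on $\mathcal E$ changes probabilities by $o(1)$. ∎

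The last lemma transfers this hardness to gradients. Its function $\Phi$ adapts the gadget of [14], [15].

**Lemma 6.** *There are absolute constants $c_1,C_1>0$ and a smooth function $\varphi$ on $\mathbb R^{13m+3}\times\mathbb R^{12m}$, built from the functions of Lemma 5, such that $\|\nabla\varphi\|,\|\nabla^2\varphi\|\le C_1$ and the following holds. Each $v$ determines 13 points of $\mathbb R^m$ through fixed linear maps. The derivatives of $\varphi$ at $v$ are determined by evaluations at these points. If*
$$f(v)=\tfrac12\|v_1\|^2-\tfrac12\|v_2\|^2+\varphi(v)$$
*satisfies $\|\nabla f(v)\|\le c_1$, then one of the 13 points is a solution.*

*Proof.* Here $C$ denotes absolute constants that do not depend on the parameters $M,\delta,\eta,K$ chosen below.

*The gadget.* Fix a smooth $\chi$ that equals $1$ below $1$ and $0$ above $2$. Fix a smooth $q$ with $q(t)=t/2$ for $t\le2$ that is constant for $t\ge3$. For $\alpha\in[0,1]$, $\omega\in\mathbb R$, and $p,\lambda\in\mathbb R^m$, put
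$$\Phi(\alpha,\omega;p,\lambda)=\langle\lambda,p\rangle-\alpha\chi(\|\lambda\|^2)\langle\lambda,T(p)\rangle+\omega\,q(\|\lambda\|^2).$$
Suppose that $p$ is not a solution and that $\|\nabla_{p,\lambda}\Phi\|\le\delta\le c_0/2$. Three facts follow.

(i) We have $\nabla_p\Phi=\lambda-\alpha\chi(\|\lambda\|^2)T'(p)^{\mathsf T}\lambda$. So $\|\lambda\|\le\delta$ whenever $\alpha=0$, $\|p\|\ge2$, or $\|\lambda\|^2\ge2$. The last case is therefore impossible, and $\partial_\omega\Phi=\|\lambda\|^2/2$.

(ii) If $\|p\|<2$, then $\|\nabla_\lambda\Phi-\omega\lambda\|\le C$. Together with (i), this gives $|\partial_\alpha\Phi|\le C\|\lambda\|\le C(\delta+1/|\omega|)$ for every $p$.

(iii) If $\alpha=1$ and $|\omega|\le1$, then $\|\lambda\|\ge c_0/2$. Indeed, $\nabla_\lambda\Phi=p-T(p)+\omega\lambda$ when $\|\lambda\|\le1$.

*A periodic function with positive slope.* Choose smooth functions $\alpha(t)\in[0,1]$ and $\omega(t)$ of period 4. The function $\alpha$ is fixed, equals $1$ on $[-1.2,1.2]$, and equals $0$ on $[1.4,2.6]$. The function $\omega$ equals $t$ on $[-1,1]$, is nondecreasing on $[-1.4,1.4]$, and equals $\pm M$ on $\pm[1.2,1.4]$.

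Under the supposition above, for $e\in\{0,1\}$,
$$\partial_t\Phi(e\alpha(t),\omega(t);p,\lambda)=e\,\alpha'(t)\,\partial_\alpha\Phi+\omega'(t)\|\lambda\|^2/2 .$$
By (i)–(iii), this derivative is:

- at most $\|\omega'\|_\infty\delta^2$ in absolute value, if $e=0$ or $t\in[1.4,2.6]$;
- at least $c_0^2/8$, if $e=1$ and $|t|\le1$;
- nonnegative, if $e=1$ and $1\le|t|\le1.2$;
- at most $C(\delta+1/M)$ in absolute value, if $e=1$ and $1.2\le|t|\le1.4$.

Put $h=c_0^2/64$. Fix $M$, and then $\delta$, so that the first and last bounds are at most $h$. For $w=(p_0,\lambda_0,p_1,\lambda_1)$ and $e\in[0,1]$, define
$$H(e,t;w)=\sum_{l=0}^1\Phi\big(e\,\alpha(t+2l),\,\omega(t+2l);\,p_l,\lambda_l\big).$$
One of $t$ and $t+2$ lies in $[-1,1]$ modulo 4. So if $\|\nabla_wH\|\le\delta$ and neither $p_l$ is a solution, then
$$\partial_tH\ge7h\ \text{ when }e=1,\qquad|\partial_tH|\le2h\ \text{ when }e=0.\tag{10}$$
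In addition, $|\partial_eH|\le C$ everywhere.

*The saddle function.* Fix a smooth step $\vartheta:\mathbb R\to[0,1]$ that equals $0$ below $0$ and $1$ above $1$. Fix a smooth $\zeta$ that is the identity on $[-C_0-1,C_0+1]$ and has a compactly supported derivative with $|\zeta'|\le1$. Put $G=(2C_0+1)/(5h)$ and $\eta=c_0/(9C_0)$. For $x\in\mathbb R^m$, $y\in\mathbb R^3$, and six blocks $w_{j\sigma}$, define
$$f=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\sum_{j=1}^3\zeta(y_j)b_j(x)+\frac GK\sum_{j=1}^3\sum_{\sigma=\pm1}H\Big(\vartheta\big(\tfrac{\sigma(y_j-a_j(x))}\eta\big),\,\sigma Ky_j;\,w_{j\sigma}\Big).$$
The 13 points are $x$ and the twelve vectors $p$.

Suppose that $\|\nabla f\|\le\min\{c_0/3,\ \delta G/K\}$ and that no $p$ is a solution. Then (10) applies to all six copies of $H$. If $\sigma(y_j-a_j(x))\ge\eta$ for some $j$ and $\sigma$, then copy $(j,\sigma)$ has $e=1$, copy $(j,-\sigma)$ has $e=0$, and $\vartheta'$ vanishes in both. Hence
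$$\sigma\,\partial_{y_j}f\ge-C_0-C_0+G(7h-2h)=1,$$
which is a contradiction. Therefore $|y_j-a_j(x)|<\eta$ and $\zeta(y_j)=y_j$ for all $j$. Differentiating in $x$ now gives
$$\|x-T(x)\|\le\|\nabla_xf\|+3C_0\eta+\frac{CG}{K\eta}.$$
Fix $K$ so that the last term is at most $c_0/3$. Then $x$ is a solution.

Finally, $f$ is the sum of $\frac12\|x\|^2+\frac12\|y\|^2+\frac GK\sum\langle\lambda,p\rangle$ and a function whose first and second derivatives are bounded by absolute constants. For each of the twelve pairs, set $\xi_\pm=\sqrt{G/(2K)}\,(\lambda\pm p)$, so that
$$\tfrac GK\langle\lambda,p\rangle=\tfrac12\|\xi_+\|^2-\tfrac12\|\xi_-\|^2 .$$
Collect $x$, $y$, and the $\xi_+$ in $v_1$, and the $\xi_-$ in $v_2$. This change of variables alters all bounds by absolute factors only. ∎
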